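\documentclass[11pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{remark}{Remark}[section]

\newcommand{\bbr}{\mathbb R}
\newcommand{\bbp}{\mathbb P}
\newcommand{\bbe}{\mathbb E}
\newcommand{\bbsd}{\mathbb S^{d-1}}
\newcommand{\ba}{\mathbf a}
\newcommand{\veps}{\varepsilon}
\newcommand{\Mob}{\textup{M\"ob}}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\dv}{div}
\allowdisplaybreaks

\begin{document}

\title[Loss of memory of controlled swarms on the sphere]{Homogeneous controls cannot slow down the worst-case loss of memory in diffusive mean-field swarms on the sphere}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We consider the diffusive mean-field Kuramoto model on $\mathbb S^{d-1}$, $d\geq2$, controlled by a rotation, an interaction gain and an external field that depend on time only. Each agent then performs a Brownian motion with a deterministic conformal drift. We prove that among all such drifts, locally integrable in time and of any size, the zero drift has at every time the largest contraction coefficient in total variation and the smallest Doeblin coefficient. Both facts follow from a sharp comparison theorem: the sphere-packing bound for the free heat kernel remains valid under every conformal drift. Among $O(d)$-invariant linear spaces of smooth drifts, the comparison holds only for those consisting of conformal fields or of divergence-free fields. Every other such space can keep two initial states almost perfectly apart for any prescribed time. We also find the worst-case mixing rate for the analogous drifts on real flag manifolds with reduced root system, which cover rigid rods in a time-dependent flow and the Lohe matrix model.
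\end{abstract}

\maketitle

\section{Introduction}

Alignment of headings, synchronization of oscillators and ordering of rod-like molecules are all modeled by interacting particles on a sphere \cite{Doi,Lo,O}. For a large population with noise, the density of agents solves a nonlinear Fokker--Planck equation \cite{FL}, and one would like to steer this density by external controls. Optimal control problems of this kind were studied on the circle in \cite{CWZ,SBB} and on spheres of any dimension by Jung and Kim \cite{JK}. In \cite{JK}, the controls may depend on the position of an agent and are confined to a ball in a Sobolev space, and the estimates depend on the radius of that ball.

Here, we ask what controls can achieve when their size is not restricted. Noise erases the initial state of each agent, and any task that treats agents differently according to their origin has to work against this loss of memory. A position-dependent control can do so, by building deep wells. In many applications, however, the controller can only broadcast one signal to the whole population. Can a very strong, or rapidly varying, broadcast signal protect the memory of the agents? We show that in the worst case over initial states it cannot, not even by a constant factor.

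Our model is the equation of \cite{JK} with spatially homogeneous controls and an additional external field:
\begin{equation}\label{A-0}
\partial_t f+\nabla\cdot\Big(\big(\Psi(t)\omega+\bbp(\omega)(\kappa(t)J[f]+u(t))\big)f\Big)=\sigma\Delta f,
\qquad J[f]:=\int_{\bbsd}\omega f\,d\omega .
\end{equation}
Here, $d\geq 2$, $\sigma>0$, $d\omega$ is the uniform probability measure, and $\bbp(\omega)=\mathbb I-\omega\otimes\omega$. The controls are a skew-symmetric matrix $\Psi$, a scalar $\kappa$ and a vector $u$. They are only assumed to be locally integrable in time. Once a solution of \eqref{A-0} is given, the law of a tagged agent, or the density of a subpopulation, solves the linear equation
\begin{equation}\label{A-1}
\partial_t f+\nabla\cdot(bf)=\sigma\Delta f
\end{equation}
with a drift of the form
\begin{equation}\label{A-2}
b(t,\omega)=\Psi(t)\omega+\bbp(\omega)V(t),\qquad \Psi\in L^1_{\rm loc}([0,\infty);\mathfrak{so}(d)),\quad V\in L^1_{\rm loc}([0,\infty);\bbr^d).
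\end{equation}
The fields $\Psi\omega+\bbp(\omega)V$ form the Lie algebra $\mathfrak c$ of conformal vector fields. We denote by $p^b_t(x,y)$ the transition density of \eqref{A-1} from time $0$ to time $t$, and we set $T^b_t\phi(x):=\int p^b_t(x,y)\phi(y)dy$. The memory of a Markov operator $Q$ is measured by its contraction coefficient
\[
\eta(Q):=\sup\{\osc Q\phi:\ \phi\text{ continuous},\ 0\leq\phi\leq1\}.
\]
This is the best constant with which $Q$ contracts differences of probability measures in the total variation norm $\|\cdot\|_1$.

Our benchmark is free diffusion. Let $n:=d-1$, and let $h_t(\theta)$ be the kernel of $e^{t\Delta}$ at geodesic distance $\theta$. We define
\[
\Gamma_t(s):=\int_{C}h_t(\operatorname{dist}(e,\omega))\,d\omega,\qquad \eta_n(t):=2\Gamma_t(\tfrac12)-1,
\]
where $C$ is the cap of measure $s$ centered at a point $e$. Then $\eta_n(t)=\eta(e^{t\Delta})$, and
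\begin{equation}\label{A-3}
e^{-nt}\leq\eta_n(t)\leq\sqrt{2(n+1)}\,e^{-nt}.
\end{equation}

We briefly recall earlier work. Without noise, \eqref{A-2} moves all agents by one M\"obius transformation. This underlies the Watanabe--Strogatz and Ott--Antonsen reductions \cite{LMS,MMS,OA,WS}, neither of which survives Gaussian noise. With noise, Frouvelle and Liu \cite[Lemma 1]{FL} found a cancellation involving the conformal Laplacian. It implies that differences of solutions of \eqref{A-1}--\eqref{A-2} decay like $e^{-n\sigma t}$ in a norm of $\dot H^{-n/2}$ type; see also \cite{CKT} for a related result on determining modes. That norm is infinite for differences of point masses and does not control the $L^1$ norm, and passing between the two by parabolic smoothing gives constants that depend on $b$. Sharp comparisons with the heat equation are known for divergence-free drifts: see Hess-Childs, Raqu\'epas and Rowan \cite{HRR} for $\bbr^d$. They rest on rearrangement with respect to the invariant volume. Conformal drifts have no common invariant measure, and they can concentrate a density arbitrarily. To our knowledge, no total variation estimate uniform over \eqref{A-2} was available, even for $d=2$.

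We overcome this by comparing masses of caps with respect to all Poisson kernels at once. This gives a M\"obius-invariant version of the star function of Baernstein and Taylor \cite{BT}, to which we apply a maximum principle in several points, in the spirit of \cite{AC}. At a maximum, the Laplacian is seen in an arbitrary conformal frame. The main new step is Lemma \ref{L3.1}. It writes the action of this Laplacian on a cap as a sum of second variations of the cap and of the Poisson kernel, in such a way that the mass of the cap varies exactly as it does in the free case. For the zero drift, this reduces to the known duality between spherical Brownian motion and a randomly evolving cap \cite{ACM,CM}. Our main result reads as follows.

\begin{theorem}\label{T1.1}
Let $d\geq2$, $\sigma>0$ and $t>0$. In \textup{(1)} and \textup{(2)}, let $b$ be any drift of the form \eqref{A-2}.
\begin{enumerate}
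\item \textup{(Comparison with free diffusion)} Let $f_1,\dots,f_k$ solve \eqref{A-1} with arbitrary probability measures as initial data. Let $\rho_i>0$ with $\sum_i\rho_i=1$, and let $s\in[0,1]$. If Borel functions $\phi_i:\bbsd\to[0,1]$ satisfy $\sum_i\rho_i\phi_i\leq s$, then
\begin{equation}\label{A-4}
\sum_{i=1}^k\rho_i\int_{\bbsd}\phi_i f_i(t)\,d\omega\leq\Gamma_{\sigma t}(s).
\end{equation}
For $b=0$, the supremum of the left-hand side over all such choices equals $\Gamma_{\sigma t}(s)$.
\item \textup{(Sharp loss of memory)} We have
\[
\eta(T^b_t)\leq\eta_{d-1}(\sigma t),\qquad
\int_{\bbsd}\min_x p^b_t(x,y)\,dy\geq h_{\sigma t}(\pi),\qquad
\int_{\bbsd}\max_x p^b_t(x,y)\,dy\leq h_{\sigma t}(0).
\]
All three are equalities for $b=0$.
\item \textup{(Classification of control spaces)} Let $\mathcal V$ be an $O(d)$-invariant linear space of smooth vector fields on $\bbsd$, and consider the drifts $b=\sum_j u_j(t)X_j$ given by finite sums with $X_j\in\mathcal V$ and $u_j\in L^1_{\rm loc}$. If $\mathcal V\subset\mathfrak c$, or if all fields in $\mathcal V$ are divergence-free, then the inequalities in \textup{(1)} and \textup{(2)} hold for all these drifts. In every other case, $\sup_b\eta(T^b_t)=1$.
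\end{enumerate}
\end{theorem}

\begin{remark}
\textup{(i)} For $b=0$ and $s=\rho_i=1/k$, \eqref{A-4} is Shannon's sphere-packing bound \cite{Sh} for the heat kernel. The first integral in \textup{(2)} is the Doeblin coefficient: all solutions lie above one common nonnegative function of mass at least $h_{\sigma t}(\pi)$.

\textup{(ii)} The drift must be deterministic and common to the solutions being compared. Two solutions of \eqref{A-0} with different order parameters need not approach each other. Nor does the theorem apply to a finite system whose drift reacts to the individual noises.
\end{remark}

For the nonlinear model, we obtain the following bounds. They do not depend on the gain or on the size of the other controls.

\begin{corollary}\label{C1.1}
Let $f$ be a probability solution of \eqref{A-0}.
\begin{enumerate}
\item \textup{(Sorting)} Divide the initial population into $k$ groups of equal mass, and assign disjoint target regions to the groups. At time $t$, the fraction of agents lying in their own target is at most $\Gamma_{\sigma t}(1/k)$. For $k=2$, this value is attained by two antipodal point groups with $\Psi=0$ and $u=0$.
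\item \textup{(Reconstruction)} For $0<\tau\leq t$, the controls and the order parameter $J[f]$ on $[t-\tau,t]$ determine $f(t)$ up to an $L^1$ error of at most $2\sqrt{2d}\,e^{-(d-1)\sigma\tau}$.
\item \textup{(Tracking)} Let $z$ be a probability solution of \eqref{A-0} with controls $(\Psi,\kappa,\bar u)$. If $f$ is driven by $\Psi$, $\kappa$ and the feedback $u=\bar u+\kappa(J[z]-J[f])$, then
\[
\|f(t)-z(t)\|_1\leq\eta_{d-1}(\sigma t)\|f(0)-z(0)\|_1 .
\]
\end{enumerate}
\end{corollary}

The sphere is also the building block for the matrix versions of the model. Let $G$ be a connected noncompact semisimple Lie group with finite center and maximal compact subgroup $K$. Let $\Pi$ be its set of simple restricted roots, with multiplicities $m_\alpha$. For $\Theta\subsetneq\Pi$, let $M=G/P_\Theta$ be the corresponding real flag manifold. A fixed positive multiple of the Killing form defines the lengths $|\alpha|$ and the normal $K$-invariant metric on $M$. We consider \eqref{A-1} on $M$ with $b\in L^1_{\rm loc}([0,\infty);\mathfrak g)$, where $\mathfrak g$ acts by vector fields.

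\begin{theorem}\label{T1.2}
Suppose that $2\alpha$ is not a root for any $\alpha\in\Pi\setminus\Theta$, and set
\[
D(t):=\max_{\alpha\in\Pi\setminus\Theta}\eta_{m_\alpha}(|\alpha|^2t).
\]
Then there is an integer $N_M\leq\dim M$, defined in Section \ref{sec:4}, such that
\[
D(\sigma t)\leq\sup_b\eta(T^b_t)\leq N_M\,D(\sigma t),\qquad t>0.
\]
In particular, the worst-case exponential rate is $\sigma\min_{\alpha\in\Pi\setminus\Theta}m_\alpha|\alpha|^2$.
\end{theorem}

For rigid rods in a time-dependent linear flow, the two bounds coincide, and the worst-case coefficient is $\eta_1(4\sigma t)$ in every dimension; see Remark \ref{R4.1}.

The paper proceeds as follows. Section \ref{sec:2} reduces general drifts to impulsive controls and collects facts on the sphere. Theorem \ref{T1.1} and Corollary \ref{C1.1} are proved in Section \ref{sec:3}, and Theorem \ref{T1.2} is proved in Section \ref{sec:4}. By rescaling time, we take $\sigma=1$ from now on.

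\section{Preliminaries}\label{sec:2}

In this section, we replace the drift by a sequence of instantaneous diffeomorphisms. We then recall what is needed about M\"obius maps and the heat kernel.

\subsection{Impulsive controls}
Let $M$ be a compact Riemannian manifold. For a diffeomorphism $g$, we write $g^*\phi:=\phi\circ g$ and $\Delta_g:=g^*\Delta(g^{-1})^*$. Thus $\Delta_g$ is the Laplacian of the pulled-back metric. An \emph{impulsive operator} of duration $t$ with \emph{pulses} $g_0,\dots,g_r$ is a product
\begin{equation}\label{B-1}
Q=g_0^*\,e^{t_1\Delta}\,g_1^*\cdots e^{t_r\Delta}\,g_r^*,\qquad t_j>0,\quad t_1+\dots+t_r=t.
\end{equation}
Limits of Markov operators are understood in the strong sense on $C(M)$. The coefficient $\eta$ is lower semicontinuous under such limits.

\begin{lemma}\label{L2.1}
Let $\mathcal V$ be a linear space of smooth vector fields on $M$.
\begin{enumerate}
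\item Let $b$ be a drift as in Theorem \ref{T1.1}\textup{(3)}, with flow $g_\tau$. Then $T^b_t$ is a limit of impulsive operators of duration $t$ with pulses of the form $g_\tau\circ g_{\tau'}^{-1}$.
\item Suppose that the pulses of \eqref{B-1} are uniform limits of compositions of flows of fields in $\mathcal V$. Then $Q$ is a limit of operators $T^b_t$ with $b$ piecewise constant and $\mathcal V$-valued.
\end{enumerate}
\end{lemma}

\begin{proof}
(1) For smooth $\phi$, the change of variables $g_\tau$ removes the drift from the backward equation. Hence $T^b_t\phi=U(0)$, where
\[
\partial_\tau U+\Delta_{g_\tau}U=0,\qquad U(t)=\phi\circ g_t .
\]
This equation is uniformly parabolic. Its coefficients and all their space derivatives are continuous, so $U$ is bounded in $C^2(M)$. (For the same reason, $p^b_t$ exists and is continuous.) Replace $g_\tau$ by a step function $\tilde g_\tau$, equal on each interval of a partition to the value at the left endpoint. The corresponding solution satisfies $\tilde U(0)=Q\phi$, with $Q$ of the stated form. The maximum principle gives
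\[
\|U(0)-\tilde U(0)\|_\infty\leq\int_0^t\|(\Delta_{g_\tau}-\Delta_{\tilde g_\tau})U\|_\infty\,d\tau,
\]
and this tends to zero with the mesh.

(2) Applying the drift $X/\veps$ during a time $\veps$ produces $e^{X+\veps\Delta}$. As $\veps\to0$, this converges to composition with the time-one flow of $X$. Moreover, $g^*$ depends continuously on $g$ in the uniform topology, and strong limits of contractions respect products.
\end{proof}

\subsection{Preliminaries on the unit sphere}
We write $C(e,\theta):=\{\omega:e\cdot\omega>\cos\theta\}$, denote its measure by $m(\theta)$, and set $I(\theta):=m'(\theta)$. Since $I$ is proportional to $\sin^{n-1}\theta$, we have
\begin{equation}\label{B-2}
n\int_{C(e,\theta)}\omega\,d\omega=I(\theta)\sin\theta\;e .
\end{equation}
An \emph{affine function} is the restriction to $\bbsd$ of a polynomial of degree at most one.

Let $\Mob$ be the full M\"obius group of $\bbsd$, including reflections. It contains the flows of the drifts \eqref{A-2}, and it maps caps to caps. For $g\in\Mob$, the pull-back of the round metric is $a^{-2}$ times the round metric, where
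\begin{equation}\label{B-3}
a(\omega)=a_0+\ba\cdot\omega,\qquad a_0=\sqrt{1+|\ba|^2},
\end{equation}
for some $\ba\in\bbr^d$. Consequently,
\begin{equation}\label{B-4}
\Delta_g\phi=a^n\,\nabla\cdot(a^{2-n}\nabla\phi).
\end{equation}
The images of $d\omega$ under $\Mob$ are exactly the measures $\mathcal K_v\,d\omega$, where
\[
\mathcal K_v(\omega):=\big(\sqrt{1+|v|^2}-v\cdot\omega\big)^{-n},\qquad v\in\bbr^d,
\]
are the Poisson kernels. If $g$ leaves every compact subset of $\Mob$, then $|v|\to\infty$, and these measures converge to a point mass along a subsequence.

The heat flow preserves the class of functions that decrease with the distance from a given point. In particular, $h_t$ is decreasing and $\Gamma_t$ is increasing and concave. It also follows that $\eta_n(t)$ is the $L^1$ norm of the odd part of the heat kernel. Testing with $e\cdot\omega$ gives the lower bound in \eqref{A-3}. The space $\mathcal H_l$ of spherical harmonics of degree $l$ has dimension at most $d^l$ and eigenvalue $l(l+n-1)\geq ln$. Hence
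\[
\eta_n(t)^2\leq\sum_{l\text{ odd}}x^l,\qquad x:=d\,e^{-2nt}.
\]
Together with $\eta_n\leq1$, this gives $\eta_n(t)^2\leq2x$, which is the upper bound in \eqref{A-3}.

Finally, we introduce the comparison function. Fix $s\in(0,1)$ and $e\in\bbsd$, let $C$ be the cap of measure $s$ centered at $e$, and set
\[
\psi_t:=e^{t\Delta}\mathbf 1_{C},\qquad w(t,m(\theta)):=\int_{C(e,\theta)}\psi_t\,d\omega .
\]
The function $w(t,\mu)$ is continuous on $[0,\infty)\times[0,1]$ and smooth in the interior. Since $\psi_t$ has mean $s$ and decreases with the distance from $e$, we have
\begin{equation}\label{B-5}
w(0,\mu)=\min(\mu,s),\qquad w(t,\mu)\geq s\mu,\qquad \lim_{\mu\to0}\frac{w(t,\mu)}{\mu}=\Gamma_t(s)\quad(t>0).
\end{equation}
The divergence theorem gives $\partial_tw=I\,\partial_\theta\psi_t$, while $\partial_\mu w=\psi_t$. Therefore
\begin{equation}\label{B-6}
\partial_tw=I(\theta)^2\,\partial_\mu^2w\qquad\text{at }\mu=m(\theta).
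\end{equation}

\section{Comparison of controlled and free diffusions on the sphere}\label{sec:3}

The three assertions of Theorem \ref{T1.1} are treated in turn.

\subsection{Proof of Theorem \ref{T1.1}(1)}
The cases $s=0,1$ are trivial, so we fix $s\in(0,1)$ and the weights $\rho_i$. For smooth functions $\phi=(\phi_1,\dots,\phi_k)$, we define
\[
\Lambda[\phi](\theta):=\sup_{g\in\Mob}\ \sup_{e_1,\dots,e_k\in\bbsd}\ \sum_{i=1}^k\rho_i\int_{C(e_i,\theta)}\phi_i(g\omega)\,d\omega .
\]
A common pulse $\phi_i\mapsto\phi_i\circ g$ leaves $\Lambda$ unchanged. Our goal is to show that the bound $\Lambda\leq w$ is propagated by the heat flow. We begin with the algebraic identity on which the proof rests.

\begin{lemma}\label{L3.1}
Fix $\theta\in(0,\pi)$ and a function $a$ as in \eqref{B-3}. There are vectors $v_j\in\bbr^d$ and numbers $\xi_j\in\bbr$, $0\leq j\leq2n$, and a number $\beta\geq0$, such that
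\begin{equation}\label{C-1}
\sum_j\xi_j^2=1,\qquad \sum_jv_j\otimes v_j=\beta^2\,\mathbb I-\ba\otimes\ba,
\end{equation}
and with the following property. For every $e\in\bbsd$, there are affine functions $q_0,\dots,q_{2n}$ satisfying, with $C=C(e,\theta)$:
\begin{enumerate}[\textup{(i)}]
\item $\xi_j=\sin\theta\;v_j\cdot e+\bar q_j$ for all $j$, where $\bar q_j$ is the average of $q_j$ over $\partial C$;
\item $\sum_jq_j^2=a^2$ on $\partial C$;
\item $\sin\theta\sum_jq_j\,(v_j\cdot\omega)+\cos\theta\,(\ba\cdot\omega)^2$ coincides on $\partial C$ with an affine function.
\end{enumerate}
\end{lemma}

It is essential that $v_j$ and $\xi_j$ do not depend on $e$, since they will be used for all $k$ caps simultaneously.

\begin{proof}
If $\ba=0$, we take $\xi_0=q_0=1$ and all other quantities equal to zero. Otherwise, we set
\[
S:=|\ba|,\qquad R:=\sqrt{1+S^2\sin^2\theta},\qquad \beta:=\frac{SR}{a_0\sin\theta}.
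\]
We choose $\xi_0=1$ and $\xi_j=0$ for $j\geq1$, together with
\[
v_0:=-\frac{\cot\theta}{a_0}\,\ba,\qquad v_{n+1}=\dots=v_{2n}:=0 .
\]
For $v_1,\dots,v_n$ we take $\beta$ times an orthonormal basis of $\ba^\perp$. Since $R^2-\cos^2\theta=a_0^2\sin^2\theta$, we have $\beta^2-|v_0|^2=S^2$, and \eqref{C-1} follows.

Now fix $e$. Properties (i)--(iii) are preserved when one orthogonal matrix is applied to both $(v_1,\dots,v_n)$ and $(q_1,\dots,q_n)$. It therefore suffices to verify them for one basis of $\ba^\perp$, which we may adapt to $e$. Choose an orthonormal basis $\nu_1,\dots,\nu_n$ of $e^\perp$ and an angle $\chi$ with $\ba=S(\cos\chi\,e+\sin\chi\,\nu_1)$, and take
\[
v_1=\beta(\cos\chi\,\nu_1-\sin\chi\,e),\qquad v_j=\beta\nu_j\quad(2\leq j\leq n).
\]
The affine functions $\zeta_j:=\nu_j\cdot\omega/\sin\theta$ have average zero on $\partial C$. On $\partial C$, they satisfy $\sum_j\zeta_j^2=1$, and $a=A+B\zeta_1$, where
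\[
A:=a_0+S\cos\theta\cos\chi,\qquad B:=S\sin\theta\sin\chi .
\]
We also introduce
\[
E:=a_0\cos\chi+S\cos\theta,\qquad y:=\frac{AS\sin\theta}{R},\qquad z:=\frac{ES\sin\theta}{R}.
\]
Direct expansion gives $A^2-E^2=R^2\sin^2\chi$ and $E-A\cos\chi=S\cos\theta\sin^2\chi$. Hence
\begin{equation}\label{C-2}
\begin{gathered}
yR\sin\chi=AB,\qquad y^2-z^2=B^2,\qquad z^2+\frac{E^2}{R^2}=E^2,\\
R\sin\theta\,(z-y\cos\chi)=B^2\cos\theta .
\end{gathered}
\end{equation}
We define
\begin{align*}
q_0&:=\frac{a}{a_0}, & q_1&:=\frac S{a_0}(R\sin\chi+y\zeta_1),\\
q_j&:=\frac S{a_0}\,z\zeta_j\quad(2\leq j\leq n), & q_{n+j}&:=\frac S{a_0}\,\frac ER\,\zeta_j\quad(1\leq j\leq n).
\end{align*}

\noindent$\bullet$ (Verification of (i)): For $j=0$, the right-hand side is $(-S\cos\theta\cos\chi+A)/a_0=1$. For $j=1$, it is $-\beta\sin\theta\sin\chi+SR\sin\chi/a_0=0$. For $j\geq2$, both terms vanish.

\smallskip
\noindent$\bullet$ (Verification of (ii)): By \eqref{C-2}, we have on $\partial C$
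\begin{align*}
\frac{a_0^2}{S^2}\sum_{j\geq1}q_j^2&=(R\sin\chi+y\zeta_1)^2+z^2(1-\zeta_1^2)+\frac{E^2}{R^2}\\
&=R^2\sin^2\chi+E^2+2AB\zeta_1+B^2\zeta_1^2=a^2 .
\end{align*}
Adding $q_0^2=a^2/a_0^2$ and using $1+S^2=a_0^2$, we obtain (ii).

\smallskip
\noindent$\bullet$ (Verification of (iii)): Write $\simeq$ for equality on $\partial C$ up to an affine function. Then $(\ba\cdot\omega)^2\simeq B^2\zeta_1^2$, and
\begin{align*}
\sin\theta\,q_0\,(v_0\cdot\omega)&\simeq-\frac{1}{a_0^2}B^2\cos\theta\,\zeta_1^2,\\
\sin\theta\sum_{j\geq1}q_j\,(v_j\cdot\omega)&\simeq\frac{S^2}{a_0^2}R\sin\theta\,\big(y\cos\chi\,\zeta_1^2+z(1-\zeta_1^2)\big)\simeq-\frac{S^2}{a_0^2}B^2\cos\theta\,\zeta_1^2 .
\end{align*}
The two lines add up to $-B^2\cos\theta\,\zeta_1^2$, which proves (iii).
\end{proof}

Next, we turn this identity into a differential inequality at a maximum point.

\begin{lemma}\label{L3.2}
Let $\varphi_1,\dots,\varphi_k$ be smooth functions on $\bbsd$, let $W\in C^2(0,1)$, and let $\theta\in(0,\pi)$. Consider
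\[
\sum_{i=1}^k\rho_i\int_{C_i'}\varphi_i\,\mathcal K_v\,d\omega-W(\mu)
\]
as a function of $v\in\bbr^d$, $\mu\in(0,1)$ and caps $C_i'$, subject to $\int_{C_i'}\mathcal K_v\,d\omega=\mu$ for all $i$. Suppose that it has a local maximum at $v=0$, $\mu=m(\theta)$, $C_i'=C_i:=C(e_i,\theta)$. Then, for every $g\in\Mob$,
\[
\sum_{i=1}^k\rho_i\int_{C_i}\Delta_g\varphi_i\,d\omega\leq I(\theta)^2\,W''(m(\theta)).
\]
\end{lemma}

\begin{proof}
We write $I=I(\theta)$ and $\ell_i:=e_i\cdot\omega-\cos\theta$, and we parametrize the nearby caps as $\{\ell_i'>0\}$ with $\ell_i'$ affine. Let $H$ be the Heaviside function and $\delta=H'$. Since $\nabla\ell_i\neq0$ on $\partial C_i$, the distributions $\delta(\ell_i)$ and $\delta'(\ell_i)$ are well defined, and the integrals in the statement are smooth in $(v,\ell_i')$. For a smooth function $F$, the integral $\int F\delta(\ell_i)d\omega$ equals $I/\sin\theta$ times the average of $F$ over $\partial C_i$.

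\smallskip
\noindent$\bullet$ (Step A: optimality conditions): The $k$ constraints have independent differentials, as one sees by adding constants to the $\ell_i'$. Hence there are multipliers $\lambda_i$ for which
\[
\sum_i\rho_i\int(\varphi_i-\lambda_i)\,\mathcal K_v\,H(\ell_i')\,d\omega+\mu\sum_i\rho_i\lambda_i-W(\mu)
\]
is critical at the given point, with a nonpositive Hessian on the tangent space of the constraints. We replace $\varphi_i$ by $\varphi_i-\lambda_i$, which does not change $\Delta_g\varphi_i$. We have the expansion
\[
\mathcal K_{\veps v}=1+\veps n\,v\cdot\omega+\frac{\veps^2}{2}\,n\big((n+1)(v\cdot\omega)^2-|v|^2\big)+O(\veps^3).
\]
Criticality in $\ell_i'$ and in $v$ thus gives
\begin{equation}\label{C-3}
\int\varphi_i\,F\,\delta(\ell_i)\,d\omega=0\quad\text{for all affine $F$ and all $i$},\qquad \sum_i\rho_i\int_{C_i}\varphi_i\,\omega\,d\omega=0 .
\end{equation}
Consider the line $\veps\mapsto(\veps v,\ \ell_i+\veps\sin\theta\,q^i,\ m(\theta)+\veps I\xi)$, with affine $q^i$. By \eqref{B-2}, it is tangent to the constraints if and only if $\xi=\sin\theta\,v\cdot e_i+\overline{q^i}$ for all $i$. In that case, the second-order condition reads
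\begin{equation}\label{C-4}
\sum_i\rho_i\int\varphi_i\,\mathcal D_i(v,q^i)\,d\omega\leq I^2\xi^2\,W''(m(\theta)),
\end{equation}
where
\[
\mathcal D_i(v,q):=\sin^2\theta\,q^2\,\delta'(\ell_i)+2n\sin\theta\,q\,(v\cdot\omega)\,\delta(\ell_i)+n\big((n+1)(v\cdot\omega)^2-|v|^2\big)H(\ell_i).
\]

\smallskip
\noindent$\bullet$ (Step B: the Laplacian in the frame $g$): In this step and the next, we drop the index $i$ and the argument $\ell$ of $H,\delta,\delta'$. We write $\equiv$ for equality up to a term $F\delta$ with $F$ affine. By \eqref{B-4}, the adjoint of $\Delta_g$ with respect to $d\omega$ satisfies
\[
\Delta_g^*H=\nabla\cdot\big(a^{2-n}\nabla(a^nH)\big)=a^2\Delta H+(n+2)\,a\nabla a\cdot\nabla H+n\,\nabla\cdot(a\nabla a)\,H .
\]
We use $|\nabla\ell|^2=1-(e\cdot\omega)^2$, $\Delta\ell=-n\,e\cdot\omega$ and $\ell\delta'=-\delta$ to find
\begin{align*}
\Delta H&=\sin^2\theta\,\delta'+(2-n)\cos\theta\,\delta,\\
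\nabla a\cdot\nabla H&=(\ba\cdot e-\cos\theta\;\ba\cdot\omega)\,\delta,\\
\nabla\cdot(a\nabla a)&=|\ba|^2-(n+1)(\ba\cdot\omega)^2-na_0\,\ba\cdot\omega .
\end{align*}
Collecting the terms, we get
\begin{equation}\label{C-5}
\begin{aligned}
\Delta_g^*H\equiv{}&\sin^2\theta\,a^2\,\delta'-2n\cos\theta\,(\ba\cdot\omega)^2\,\delta\\
&+n\big(|\ba|^2-(n+1)(\ba\cdot\omega)^2\big)H-n^2a_0\,(\ba\cdot\omega)\,H .
\end{aligned}
\end{equation}

\smallskip
\noindent$\bullet$ (Step C: summation of the variations): Let $v_j,\xi_j,q_j$ be given by Lemma \ref{L3.1}. By (ii), the quadratic polynomial $\sum_jq_j^2-a^2$ vanishes on $\partial C$. Any such polynomial equals $\ell F$ on the sphere, with $F$ affine. Indeed, its remainder after division by $\ell$ is a quadratic polynomial in the component $\omega^\perp\in e^\perp$ that vanishes for $|\omega^\perp|=\sin\theta$. It is therefore a multiple of $|\omega^\perp|^2-\sin^2\theta=-\ell(\ell+2\cos\theta)$. Since $\ell\delta'=-\delta$, we conclude that
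\[
\sum_jq_j^2\,\delta'\equiv a^2\delta' .
\]
By (iii) and \eqref{C-1}, respectively, we also have
\begin{align*}
2n\sin\theta\sum_jq_j\,(v_j\cdot\omega)\,\delta&\equiv-2n\cos\theta\,(\ba\cdot\omega)^2\,\delta,\\
\sum_j\big((n+1)(v_j\cdot\omega)^2-|v_j|^2\big)&=|\ba|^2-(n+1)(\ba\cdot\omega)^2 .
\end{align*}
Comparing with \eqref{C-5}, we arrive at
\begin{equation}\label{C-6}
\sum_j\mathcal D(v_j,q_j)\equiv\Delta_g^*H+n^2a_0\,(\ba\cdot\omega)\,H .
\end{equation}

Finally, let $q^i_j$ be the functions that Lemma \ref{L3.1} associates with $e_i$. By (i), inequality \eqref{C-4} applies to $(v_j,q_j^1,\dots,q_j^k,\xi_j)$ for each $j$. We sum over $j$ and use \eqref{C-6} together with $\sum_j\xi_j^2=1$. The terms $F\delta(\ell_i)$ and the last term of \eqref{C-6} drop out by \eqref{C-3}, and what remains is the assertion.
\end{proof}

\begin{proposition}\label{P3.1}
Let $\phi_1,\dots,\phi_k$ be smooth with $\sum_i\rho_i\phi_i\leq s$, and let $t_0\geq0$. If $\Lambda[\phi](\theta)\leq w(t_0,m(\theta))$ for all $\theta\in[0,\pi]$, then
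\[
\Lambda[e^{\tau\Delta}\phi](\theta)\leq w(t_0+\tau,m(\theta))\qquad\text{for all }\theta\in[0,\pi]\text{ and }\tau\geq0 .
\]
\end{proposition}

\begin{proof}
Set $\phi_i(\tau):=e^{\tau\Delta}\phi_i$, so that $\sum_i\rho_i\phi_i(\tau)\leq s$ for all $\tau$. Fix $\veps>0$ and $\tau_1>0$. On $[0,\tau_1]\times\Mob\times[0,\pi]\times(\bbsd)^k$, consider the continuous function
\[
\Phi(\tau,g,\theta,e_1,\dots,e_k):=\sum_i\rho_i\int_{C(e_i,\theta)}\phi_i(\tau,g\omega)\,d\omega-w(t_0+\tau,m(\theta))-\veps\tau .
\]
Suppose that $\sup\Phi>0$. By the hypothesis and \eqref{B-5}, we have $\Phi\leq0$ if $\tau=0$, $\theta=0$ or $\theta=\pi$.

Next, consider a sequence along which $g$ leaves every compact set. Along a subsequence, the image of $d\omega$ under $g$ converges to a point mass at some point $x$. Then $\int|\phi_i(\tau,g\omega)-\phi_i(\tau,x)|\,d\omega\to0$ uniformly in $\tau$, and hence
\[
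\Phi\leq s\,m(\theta)-w(t_0+\tau,m(\theta))+o(1)\leq o(1)
\]
by \eqref{B-5}. The supremum is therefore attained, at a point with $\tau>0$ and $\theta\in(0,\pi)$.

At this point, set $\varphi_i:=\phi_i(\tau)\circ g$ and $C_i:=C(e_i,\theta)$. Since $\partial_\tau\Phi\geq0$ and $(\Delta\phi_i(\tau))\circ g=\Delta_g\varphi_i$, equation \eqref{B-6} gives
\begin{equation}\label{C-7}
\sum_i\rho_i\int_{C_i}\Delta_g\varphi_i\,d\omega\geq I(\theta)^2\,\partial_\mu^2w(t_0+\tau,m(\theta))+\veps .
\end{equation}
On the other hand, let $v,\mu,C_i'$ satisfy the constraints of Lemma \ref{L3.2}, and let $\gamma\in\Mob$ map $d\omega$ to $\mathcal K_vd\omega$. The sets $\gamma^{-1}C_i'$ are caps of the common measure $\mu$, and
\[
\int_{C_i'}\varphi_i\,\mathcal K_v\,d\omega=\int_{\gamma^{-1}C_i'}\phi_i(\tau,g\gamma\omega)\,d\omega .
\]
The maximality of $\Phi$ thus shows that Lemma \ref{L3.2} applies with $W=w(t_0+\tau,\cdot)$. Its conclusion contradicts \eqref{C-7}. Hence $\Phi\leq0$, and we let $\veps\to0$.
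\end{proof}

\noindent\textit{Proof of Theorem \ref{T1.1}(1):} Suppose first that the $\phi_i$ are smooth. The conditions $0\leq\phi_i\leq1$ and $\sum_i\rho_i\phi_i\leq s$ imply
\[
\Lambda[\phi](\theta)\leq\min(m(\theta),s)=w(0,m(\theta)).
\]
Let $Q$ be an impulsive operator of duration $t$ with pulses in $\Mob$. The pulses preserve $\Lambda$ and the constraint on $\sum_i\rho_i\phi_i$. Repeated use of Proposition \ref{P3.1} therefore gives $\Lambda[Q\phi](\theta)\leq w(t,m(\theta))$. We take $g=\mathrm{id}$ and $e_i=x_i$ in the definition of $\Lambda$, divide by $m(\theta)$, and let $\theta\to0$. By \eqref{B-5},
\begin{equation}\label{C-8}
\sum_i\rho_i\,Q\phi_i(x_i)\leq\Gamma_t(s)\qquad\text{for all }x_1,\dots,x_k\in\bbsd .
\end{equation}
By Lemma \ref{L2.1}(1), the same bound holds for $T^b_t$. Integrating each $x_i$ against $f_i(0)$ yields \eqref{A-4}. For Borel $\phi_i$, we apply this to $e^{\veps\Delta}\phi_i$ and let $\veps\to0$, which is allowed because $f_i(t)$ is bounded.

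To see that the bound is optimal for $b=0$, partition the sphere into small cells of measures $\rho_i$. Let $f_i(0)$ be uniform on the $i$-th cell, and let $\phi_i(y)$ be the fraction of that cell lying in the cap of measure $s$ centered at $y$. Then $\sum_i\rho_i\phi_i=s$. As the mesh tends to zero, the left-hand side of \eqref{A-4} tends to $\Gamma_t(s)$. \qed

\subsection{Proof of Theorem \ref{T1.1}(2)}
We apply \eqref{C-8} with $k=2$, $\rho_1=\rho_2=s=\frac12$ and the pair $(\phi,1-\phi)$. This gives
\begin{equation}\label{C-9}
\eta(Q)\leq2\Gamma_t(\tfrac12)-1=\eta_n(t)
\end{equation}
for every impulsive operator of duration $t$ with pulses in $\Mob$. The same choice in \eqref{A-4} gives $\eta(T^b_t)\leq\eta_n(t)$.

For the other two bounds, fix $x_1,\dots,x_k$. Let $f_i$ start from the point mass at $x_i$, and take $\rho_i=1/k$. First, partition the sphere into sets $A_i$ on which $p^b_t(x_i,\cdot)$ is the largest of the $k$ densities. Then \eqref{A-4} with $\phi_i=\mathbf 1_{A_i}$ and $s=1/k$ yields
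\[
\int\max_ip^b_t(x_i,y)\,dy\leq k\,\Gamma_t(1/k)\leq h_t(0).
\]
Second, partition it into sets $A_i$ on which $p^b_t(x_i,\cdot)$ is the smallest. Then \eqref{A-4} with $\phi_i=1-\mathbf 1_{A_i}$ and $s=1-1/k$ yields
\[
\int\min_ip^b_t(x_i,y)\,dy\geq k\big(1-\Gamma_t(1-1/k)\big)\geq h_t(\pi).
\]
We conclude by letting $(x_i)$ run through a dense sequence. The equalities for $b=0$ follow from the monotonicity of $h_t$. \qed

\medskip
\noindent\textit{Proof of Corollary \ref{C1.1}:} Since $|J[f]|\leq1$, the drift of \eqref{A-0} has the form \eqref{A-2}. For (1), we apply \eqref{A-4} to the normalized densities of the groups and the indicators of the targets. For two antipodal groups with $\Psi=0$ and $u=0$, the order parameter vanishes by symmetry, and the two hemispheres give equality. For (2), we solve \eqref{A-1} on $[t-\tau,t]$ with the known drift, starting from the uniform density, and use Theorem \ref{T1.1}(2) with \eqref{A-3}. In (3), $f$ and $z$ solve \eqref{A-1} with the same drift. \qed

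\subsection{Proof of Theorem \ref{T1.1}(3)}
The case $\mathcal V\subset\mathfrak c$ has been settled. We consider the two remaining cases.

\smallskip
\noindent$\bullet$ (Divergence-free fields): This case is the spherical analogue of \cite{HRR}. Let $\phi^\sharp$ denote the symmetric decreasing rearrangement of $\phi$ about $e$. Since $h_\tau$ is decreasing, the inequality of Baernstein and Taylor \cite{BT} gives
\[
\int\phi_1\,e^{\tau\Delta}\phi_2\,d\omega\leq\int\phi_1^\sharp\,e^{\tau\Delta}\phi_2^\sharp\,d\omega
\]
for bounded nonnegative $\phi_1,\phi_2$. Let $0\leq\phi\leq1$ be continuous with $s:=\int\phi\,d\omega\in(0,1)$, and consider the property
\[
\int_A\phi\,d\omega\leq w(t_0,|A|)\quad\text{for all Borel sets }A .
\]
It holds with $t_0=0$, and it is preserved by measure-preserving pulses. If it holds, then
\[
\int_Ae^{\tau\Delta}\phi\,d\omega\leq\int\phi^\sharp\,e^{\tau\Delta}\mathbf 1_A^\sharp\,d\omega\leq\int\psi_{t_0}\,e^{\tau\Delta}\mathbf 1_A^\sharp\,d\omega=w(t_0+\tau,|A|),
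\]
because $e^{\tau\Delta}\mathbf 1_A^\sharp$ is a positive superposition of indicators of caps centered at $e$. Lemma \ref{L2.1}(1) and \eqref{B-5} now give $T^b_t\phi\leq\Gamma_t(\int\phi\,d\omega)$. Since $\Gamma_t$ is increasing and concave, \eqref{A-4} follows. The inequalities in (2) follow from it as before.

\smallskip
\noindent$\bullet$ (All other spaces): We use the saturation technique of geometric control; see \cite{AgC}. Let $\mathcal L$ be the set of smooth fields whose flow maps, for all real times, are uniform limits of compositions of flows of fields in $\mathcal V$. By the product formulas for sums and brackets, $\mathcal L$ is a Lie algebra. It contains $\mathcal V$, is closed in $C^\infty$, and is $O(d)$-invariant.

For $l\geq1$, the restriction of $\mathcal H_l$ to $O(d-1)$ contains the standard representation exactly once. By Frobenius reciprocity, $\nabla\mathcal H_l$ is then the whole isotypic component of type $\mathcal H_l$ among vector fields. The projection onto this component is a weighted average over $O(d)$, so it preserves $\mathcal L$. Consequently, if the divergence of some $X\in\mathcal L$ has a nonzero component in $\mathcal H_l$, then $\nabla\mathcal H_l\subset\mathcal L$.

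We claim that this happens for some $l\geq2$. If not, all divergences of fields in $\mathcal L$ lie in $\mathcal H_1$. They do not all vanish, so $\nabla\mathcal H_1\subset\mathcal L$. Each $X\in\mathcal L$ is thus the sum of an element of $\nabla\mathcal H_1$ and a divergence-free field $X_0\in\mathcal L$. For every $e\in\bbr^d$,
\[
\dv[X_0,\nabla(e\cdot\omega)]=-n\,e\cdot X_0(\omega)
\]
must belong to $\mathcal H_1$. Hence $X_0$ is linear, and being tangent to the sphere, it is a rotation field. This gives $\mathcal V\subset\mathfrak c$, contrary to our assumption.

It follows that $\nabla Y\in\mathcal L$ for $Y=\operatorname{Re}(\omega_1+\mathrm i\omega_2)^l$ and some $l\geq2$. This function has $l$ nondegenerate maxima. Around two of them, choose disjoint closed balls $B_1,B_2$ of a common radius $2\varrho$, contained in their basins of attraction. A long-time flow map $g$ of $\nabla Y$ sends each $B_i$ into the concentric ball $B_i'$ of radius $\varrho$.

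Let $\veps_r$ be the probability that Brownian motion at time $t/r$ is farther than $\varrho$ from its starting point. Then $r\veps_r\to0$. The chain with transition operator $e^{(t/r)\Delta}g^*$, started in $B_i'$, stays there for $r$ steps with probability at least $1-r\veps_r$. Thus
\[
\eta\big((e^{(t/r)\Delta}g^*)^r\big)\geq1-2r\veps_r .
\]
Lemma \ref{L2.1}(2) gives $\sup_b\eta(T^b_t)=1$, and the proof of Theorem \ref{T1.1} is complete. \qed

\section{Controlled diffusions on flag manifolds}\label{sec:4}

In this section, we deduce Theorem \ref{T1.2} from the result on the sphere. For the structure theory used below, we refer to \cite[Chapters VI and VII]{Kn}.

\subsection{Schubert spheres}
Let $o\in M$ be the base point, and let $\alpha\in\Pi\setminus\Theta$. Let $G_\alpha$ be the connected subgroup generated by the root spaces $\mathfrak g_{\pm\alpha}$, and set $K_\alpha:=K\cap G_\alpha$. Since $2\alpha$ is not a root, $G_\alpha$ is locally isomorphic to $SO(m_\alpha+1,1)$. The orbit $\Sigma_\alpha:=G_\alpha o$ is a round sphere of dimension $m_\alpha$ and radius $1/|\alpha|$, on which the Casimir operator of $K_\alpha$ acts as the Laplacian. The parabolic subgroup $P_{\{\alpha\}}$ preserves $\Sigma_\alpha$ and acts on it by M\"obius maps, and $G=KP_{\{\alpha\}}$.

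We call the translates of the $\Sigma_\alpha$ under $G$ \emph{Schubert spheres}. Let $N_M$ be the least integer such that any two points of $M$ can be joined by a chain of at most $N_M$ Schubert spheres. By the Bruhat decomposition, any pair of points can be moved to $(o,\mathsf w o)$, where $\mathsf w$ is an element of the Weyl group of length at most $\dim M$. Write $\mathsf w=s_{\alpha_1}\cdots s_{\alpha_L}$ as a reduced word, and let $\mathsf w_j$ be the partial products. The points $\mathsf w_{j-1}o$ and $\mathsf w_jo$ coincide if $\alpha_j\in\Theta$, and otherwise they lie in $\mathsf w_{j-1}\Sigma_{\alpha_j}$. Hence $N_M\leq\dim M$.

\subsection{Proof of Theorem \ref{T1.2}}
By Lemma \ref{L2.1}, it suffices to consider impulsive operators \eqref{B-1} with pulses in $G$.

\smallskip
\noindent$\bullet$ (Upper bound): The Laplacian of $M$ is induced by the Casimir operator of $K$. Therefore
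\[
Q\phi(x)=\bbe\,\phi(g_rR_r\cdots g_1R_1g_0x),
\]
where the $R_j$ are independent and distributed according to the heat kernel of $K$ at time $t_j$. These laws are invariant under conjugation.

Fix $\alpha\in\Pi\setminus\Theta$. The Casimir operator of $K$ is the sum of that of $K_\alpha$ and of a sum of squares which commutes with it. Hence $R_j$ has the law of a product $R_j'R_j''$ of independent factors, where $R_j''$ has the heat kernel law of $K_\alpha$ at time $t_j$. We take all these factors independent.

For $\gamma\in G$, use the Iwasawa decomposition to define $k_j\in K$ and $p_j\in P_{\{\alpha\}}$ recursively by
\[
g_0\gamma=k_0p_0,\qquad g_jk_{j-1}R_j'=k_jp_j .
\]
These elements depend only on the $R_j'$. By conjugation invariance, we may realize $R_j$ as $k_{j-1}R_j'R_j''k_{j-1}^{-1}$. For $x\in\Sigma_\alpha$, we then obtain
\[
Q\phi(\gamma x)=\bbe\,\phi\big(k_r\,p_rR_r''\cdots p_1R_1''\,p_0x\big).
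\]
Conditionally on $R_1',\dots,R_r'$, the right-hand side is an impulsive operator on $\Sigma_\alpha$ with M\"obius pulses, applied to $\phi\circ k_r$. After rescaling $\Sigma_\alpha$ to the unit sphere, its duration is $|\alpha|^2t$. By \eqref{C-9}, the oscillation of $Q\phi$ on $\gamma\Sigma_\alpha$ is at most $\eta_{m_\alpha}(|\alpha|^2t)\osc\phi$. Summing along a chain of Schubert spheres, we get $\eta(Q)\leq N_MD(t)$.

\smallskip
\noindent$\bullet$ (Lower bound): Fix $\alpha\in\Pi\setminus\Theta$. Choose $Z$ in the Cartan subspace with $\alpha(Z)=0$ and $\alpha'(Z)=1$ for the other simple roots $\alpha'$. Let $\bar N$ be the nilpotent subgroup generated by the root spaces whose roots are negative on $Z$. The set $\bar N\Sigma_\alpha$ is open and contains the big Bruhat cell, so it has full measure. On this set, $\exp(\lambda Z)$ converges as $\lambda\to\infty$ to the smooth $G_\alpha$-equivariant retraction
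\[
\varpi(\bar nx):=x,\qquad \bar n\in\bar N,\quad x\in\Sigma_\alpha .
\]
For $F\in C(\Sigma_\alpha)$, set $\mathcal S_\tau F:=\big(e^{\tau\Delta}(F\circ\varpi)\big)|_{\Sigma_\alpha}$. Since the heat kernel is bounded, dominated convergence shows that
\[
\lim_{\lambda\to\infty}\big(e^{(t/r)\Delta}\exp(\lambda Z)^*\big)^r\phi=\mathcal S_{t/r}^{\,r}(\phi|_{\Sigma_\alpha})\qquad\text{on }\Sigma_\alpha,
\]
for each fixed $r$ and $\phi\in C(M)$.

For smooth $F$, we have $\mathcal S_\tau F=F+\tau\mathcal AF+o(\tau)$, where $\mathcal AF:=\Delta(F\circ\varpi)|_{\Sigma_\alpha}$. The tangent space $T_oM$ is an orthogonal sum of negative root spaces, and $d\varpi$ annihilates all of them except $\mathfrak g_{-\alpha}=T_o\Sigma_\alpha$. Hence $\mathcal A$ has the same principal symbol as the Laplacian of $\Sigma_\alpha$. It is also $K_\alpha$-invariant and annihilates constants. It therefore equals this Laplacian, up to a rotation field when $m_\alpha=1$. Such a field does not affect the contraction coefficient, so $\eta(e^{t\mathcal A})=\eta_{m_\alpha}(|\alpha|^2t)$.

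By Chernoff's product formula, $\mathcal S_{t/r}^{\,r}\to e^{t\mathcal A}$ as $r\to\infty$. Every continuous function on $\Sigma_\alpha$ extends to $M$ with the same oscillation. Thus $\sup_Q\eta(Q)\geq\eta_{m_\alpha}(|\alpha|^2t)$. The statement on the exponential rate follows from \eqref{A-3}. \qed

\begin{remark}\label{R4.1}
\textup{(i)} Rigid rods have orientations in $M=\mathbb{RP}^{d-1}$, with the metric of the unit sphere, and $G=SL(d,\bbr)$. The drifts are $\bbp(\omega)A(t)\omega$ for arbitrary locally integrable matrices $A(t)$. This includes Jeffery's equation in any imposed linear flow, and the drift felt by a tagged rod in Doi's model with the Maier--Saupe potential \cite{Doi}. The Schubert spheres are the projective lines, so that $m_\alpha=1$, $|\alpha|=2$ and $N_M=1$. Hence
\[
\sup_b\eta(T^b_t)=\eta_1(4\sigma t)\qquad\text{for every }d\geq2 .
\]
The rate at rest is $2d\sigma$. A flow can lower it to $4\sigma$, and no further.

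\textup{(ii)} For the Lohe matrix model \cite{Lo}, $M=U(d)$ with the Frobenius metric, and $G=SU(d,d)$. The drifts are $\Psi_1(t)X+X\Psi_2(t)+A(t)-XA(t)^*X$, with skew-Hermitian $\Psi_1,\Psi_2$. The Schubert spheres are the translates of the circle $\{\operatorname{diag}(e^{\mathrm i\theta},1,\dots,1)\}$. By diagonalization, $N_M\leq d$, and we obtain
\[
\eta_1(\sigma t)\leq\sup_b\eta(T^b_t)\leq d\,\eta_1(\sigma t).
\]
\end{remark}

\end{document}
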